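# The Exact Order of the Rotation Equivariance Error of U-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

U-Nets built from rotation equivariant convolutions are used in self-supervised image denoising. On a pixel grid they are only approximately equivariant, and the existing guarantee is first order both in the mesh size $h$ and in $1/t$, where $t$ is the number of orientations. We determine the exact order. For ReLU U-Nets with filters of fixed radius, the worst-case error at any angle $\theta\notin\frac\pi2\mathbb Z$ is
$$\Theta\big(\omega(\theta)\,h+h^2+d(\theta)/t\big).$$
Here $d(\theta)\le\pi/t$ is the distance from $\theta$ to the rotation group, and $\omega(\theta)$ is an explicit measure of the anisotropy of the pooling rule. The angular error is therefore quadratic in $1/t$, and upsampling has no first-order cost. Max pooling and stride downsampling are provably first order in $h$. Average pooling and a nonlinear disc pooling give $\Theta(h^2+t^{-2})$ over all angles. The upper bound is non-asymptotic, allows skip connections, and does not depend on the image size.

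## 1. Introduction

A self-supervised denoiser never sees a clean image [1, 2], so it relies heavily on the symmetries built into its architecture. Convolution supplies translation symmetry, and group convolution adds rotations [3, 4, 5]. Rotation symmetry does not survive discretization exactly, because there are finitely many pixels and finitely many orientations.

Xie et al. [7] bounded the resulting error of one layer by $O(h^2)$ at the $t$ group angles. Fu et al. [8] treated deep networks without resampling and obtained $C_1h^2+C_2ph/t$ at arbitrary angles. Here $p$ is the filter size, and $C_2$ grows with the image size. Denoisers, however, are often U-Nets [9]. For these, Liu, Fu, Xie and Meng [10, Theorem 3 and Corollary 1] give the bounds
$$R_1h+R_2h^2\quad\text{at group angles},\qquad R_1h+R_2h^2+R_3t^{-1}h\quad\text{at all angles}.\tag{1}$$
To our knowledge, these are the best available bounds for U-Nets.

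Two questions remain. First, (1) charges a first-order error to every downsampling and upsampling operator, and does not say which of them really cause one. Second, the rate $1/t$ is that of rounding an angle to the nearest group element, and it is unclear whether the network does better. We answer both.

- **A sharper bound.** Under the smoothness assumptions of [10], the first-order term is multiplied by the anisotropy $\omega(\theta)$ of the pooling rule, and $t^{-1}$ improves to $t^{-2}$ (Theorem 3). The second improvement holds for every pooling rule we consider, including those of [10], and for the networks of [8].
- **A second-order U-Net.** With an isotropic pooling rule the error is $O(h^2+t^{-2})$. For tent-averaged pixels this needs no smoothness of the image (Corollary 2).
- **Matching lower bounds.** All three terms are attained by smooth filters acting on a linear ramp (Theorem 4). The two second-order terms come from ReLU: a smooth activation gives $O(h^4+t^{-k})$ for every $k$ (Proposition 1).

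Proofs are in the supplementary material at the end.

## 2. Related Work and Prior Knowledge

### 2.1. Image Denoising

**Self-supervised methods.** Noise2Noise [1] trains on pairs of noisy images, and Noise2Void [2] on single ones. Liu et al. [10] report that both benefit from equivariant convolutions. We keep their network and study its error.

**Resampling.** Subsampling is known to damage translation equivariance [11], and alias-free U-Nets have been designed in response [12]. Edixhoven et al. [13] characterize the input sizes for which subsampling commutes exactly with quarter turns. Our main concern is with angles that do not preserve the grid.

### 2.2. Rotation Equivariance

**Error estimates.** Second-order estimates for single layers appear in [6, 7], and the closest results for whole networks are [8, 10]. Later work treats implicit upsampling for super-resolution [14], learned transformation groups [15], and optimal restoration operators [16]. De Haan et al. [17] bound the error of one nonlinearity applied to a band-limited angular signal. Kundu and Kondor [18] bound the interpolation and angular errors of steerable convolutions.

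**Borrowed ideas.** Mathematical morphology has long known that maximizing over a small convex window adds the support function of the gradient [19]. This view of pooling also underlies PDE-based group networks [20]. That the positive part preserves a derivative of bounded variation goes back at least to Savaré [21]. We prove the forms of both facts that we need.

### 2.3. Prior Knowledge about Equivariance

Let $A_\theta$ be the counterclockwise rotation by $\theta$, and let $\pi_\theta f(x)=f(A_\theta^{-1}x)$. The equivariance error of a network on an image $r$ is
$$\mathrm{err}(\theta)=\sup_x\big|\mathrm{UNet}[\pi_\theta r](x)-\pi_\theta\big[\mathrm{UNet}[r]\big](x)\big|.$$
As in [7, 8, 10], the latent image is rotated first and sampled afterwards.

## 3. Proposed Method

### 3.1. Error Analysis of Equivariant U-Nets

#### 3.1.1. Notations and Concepts

The grid of mesh $s$ is $\Lambda_s=s(\mathbb Z+\frac12)^2$. Each $z\in\Lambda_{2s}$ is the centre of the four points $z+s\epsilon/2\in\Lambda_s$, where $\epsilon\in\{\pm1\}^2$. The rotation group is $S=\frac{2\pi}t\mathbb Z/2\pi\mathbb Z$, and $d(\theta)$ is the distance from $\theta$ to $S$. The letter $C$ denotes an absolute constant unless stated otherwise.

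We work on infinite grids. For a finite image, the upper bounds apply wherever neither receptive field reaches the padding.

Fix a filter size $p\ge1$ and a length $\lambda>0$.

- A function $f:\mathbb R^2\to\mathbb R$ is **$M$-regular** if $|f|\le M$, $f$ is $M/\lambda$-Lipschitz, and $f(x)+M|x|^2/(2\lambda^2)$ is convex. This class is closed under the ReLU $\sigma(u)=\max(u,0)$.
- A function $\psi\in C^2(\mathbb R^2)$ is an **$F$-filter at mesh $a$** if $|\psi|\le F$, $|\nabla\psi|\le F/\lambda$, $\|\nabla^2\psi\|\le F/\lambda^2$, and $\psi$ vanishes outside some open disc of radius $(p+1)a/2$.

We write $\langle\psi,f\rangle_a=\sum_{y\in\Lambda_a}\psi(y)f(y)$. Such a sum has at most $(p+1)^2$ nonzero terms.

#### 3.1.2. Equivariance of Downsampling and Upsampling

In a U-Net, each resampling operator is followed by a convolution. We estimate the two together, so that errors in neighbouring pixels can cancel.

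**Pooling rules.** Let $W$ be a nonempty compact set of probability vectors indexed by $\{\pm1\}^2$. It defines a map from functions on $\Lambda_s$ to functions on $\Lambda_{2s}$:
$$Pf(z)=\max_{w\in W}\sum_\epsilon w_\epsilon f(z+s\epsilon/2).$$
Let $K$ be the convex hull of the barycentres $\sum_\epsilon w_\epsilon\epsilon/2$ for $w\in W$. Put
$$q(v)=\max_{b\in K}\langle b,v\rangle,\qquad \omega(\theta)=\max_{|v|=1}|q(A_\theta v)-q(v)|.$$
Thus $\omega(\theta)$ is the Hausdorff distance between $K$ and $A_\theta K$. It vanishes exactly when $A_\theta K=K$. The first two rules in the table are those considered in [10].

| Rule | $W$ | $K$ | $\omega(\theta)$ |
|---|---|---|---|
| Max pooling | all point masses | $[-\frac12,\frac12]^2$ | $\frac12(\lvert\cos\theta\rvert+\lvert\sin\theta\rvert-1)$ |
| Stride | one point mass | one corner | $\sqrt2\,\lvert\sin(\theta/2)\rvert$ |
| Average pooling | the uniform vector | $\{0\}$ | $0$ |
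| Disc pooling | see Section 3.2 | a centred disc | $0$ |

**Theorem 1.** *Let $f$ be $M$-regular, let $\psi$ be an $F$-filter at mesh $a$, and let $P$ pool from $\Lambda_{a/2}$ to $\Lambda_a$. For every $\theta$,*
$$\big|\langle\pi_\theta\psi,P\pi_\theta f\rangle_a-\langle\psi,Pf\rangle_a\big|\le(p+1)^2FM\Big(\omega(\theta)\frac{a}{2\lambda}+C\frac{a^2}{\lambda^2}\Big).$$

**Upsampling rules.** Nearest neighbour upsampling copies the value at $z\in\Lambda_{2a}$ to its four neighbours in $\Lambda_a$. Bilinear upsampling evaluates the piecewise bilinear interpolant on $\Lambda_a$.

**Theorem 2.** *Let $f$ and $\psi$ be as in Theorem 1. Let $T$ be the identity on $\Lambda_a$, or either upsampling rule from $\Lambda_{2a}$ to $\Lambda_a$. For every $\theta$,*
$$\big|\langle\pi_\theta\psi,T\pi_\theta f\rangle_a-\langle\psi,Tf\rangle_a\big|\le C(p+1)^2FM\frac{a^2}{\lambda^2}.$$

Nearest neighbour upsampling is thus second order in this sense, although its pointwise error is first order.

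#### 3.1.3. Analysis of Complete U-Net Network

The network has $N$ layers. Layer $l$ has mesh $h_l\in\{h,2h,\dots,2^mh\}$, with $h_0=h_1=h_N=h$. Put $g^0_c(x,\alpha)=r_c(x)$ for the image channels and $g^l_c=\sigma(u^l_c)$ for $l\ge1$, where
$$u^l_c(x,\alpha)=b^l_c+\sum_i\sum_{y\in\Lambda_{h_l}}\phi_i\big(A_\alpha^{-1}(x-y)\big)\,\big[T_i\,g^{k_i}_{c_i}(\cdot,\alpha+\beta_i)\big](y).\tag{2}$$
The sum over $i$ has at most $n_l$ terms. Each term specifies an earlier layer $k_i<l$, a channel $c_i$, an offset $\beta_i\in S$ and a filter $\phi_i$. It also specifies an operator $T_i$ from $\Lambda_{h_{k_i}}$ to $\Lambda_{h_l}$, which is the identity, the pooling $P$, or an upsampling rule.

We assume that each path through the network pools at most once from each mesh. If $m=0$, we set $\omega=0$. Each output channel is
$$\mathrm{UNet}[r](x)=\frac1t\sum_{\alpha\in S}u^N_c(x,\alpha).\tag{3}$$

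For grid points $x$ and $\alpha\in S$, these are the input, intermediate and output layers of [7, 10], with a factor $t$ absorbed into the last filter. Biases and skip connections are allowed. The same formulas make sense for every $x\in\mathbb R^2$ and every real $\alpha$, and (3) defines the output between pixels.

As in [10], the image and the filters of layer $l$ are $C^2$ and satisfy
$$\begin{gathered}|r_c|\le F_0,\quad|\nabla r_c|\le G_0,\quad\|\nabla^2r_c\|\le H_0,\\ |\phi|\le F_l,\quad|\nabla\phi|\le G_l,\quad\|\nabla^2\phi\|\le H_l,\\ \phi(x)=0\ \text{ for }|x|\ge\rho_l:=(p+1)h_l/2.\end{gathered}\tag{4}$$
Choose $\lambda$ so that $G_l\le F_l/\lambda$ and $H_l\le F_l/\lambda^2$ for all $l\ge0$. Define
$$M_0=F_0,\qquad M_l=\max_c|b^l_c|+n_l(p+1)^2F_l\max_kM_k,$$
where $k$ ranges over the layers read by layer $l$. Put $M=M_N$ and $L=\sum_{l=1}^N\rho_l/\lambda$. For a chain without biases, $M$ is $F_0$ times the product of layer gains that appears in [8], with $p+1$ in place of $p$.

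**Theorem 3.** *Under (4), for all $h$, $p$, $t$ and $\theta$,*
$$\mathrm{err}(\theta)\le M\Big[(2^m-1)\,\omega(\theta)\frac h\lambda+CN4^m\frac{h^2}{\lambda^2}+\pi4^m(L+L^2)\frac{d(\theta)}t\Big].\tag{5}$$

Since $d(\theta)\le\pi/t$, we obtain the following.

**Corollary 1.** *Suppose that $N$, $m$, $M$, $1/\lambda$ and $L$ are bounded. Then $\mathrm{err}(\theta)=O(\omega(\theta)h+h^2)$ at group angles, and $\mathrm{err}(\theta)=O(\omega(\theta)h+h^2+t^{-2})$ at all angles.*

There are two ways to compare this with (1).

- If $p$, the channel counts and the constants in (4) are held fixed, then $L=O(h)$. The bracket in (5) is $O(\omega(\theta)h+h^2+t^{-2}h)$, against $O(h+h^2+t^{-1}h)$ in (1).
- If the filter radii and layer gains are held fixed, the network approximates a fixed continuous operator, and Corollary 1 applies. Theorem 4 shows that the angular error then does not tend to zero with $h$. In this regime $R_3$ cannot be independent of $h$.

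### 3.2. A Second-Order U-Net

By Corollary 1, replacing max pooling with average pooling removes the first-order term. A nonlinear rule can do the same.

**Disc pooling.** Let $W$ consist of the vectors $w_\epsilon=\frac14+\frac12\langle b,\epsilon\rangle$ with $|b|\le1/(2\sqrt2)$. These are probability vectors with barycentre $b$, so $K$ is a disc and $\omega\equiv0$. Writing $f_\epsilon=f(z+s\epsilon/2)$, the rule is
$$Pf(z)=\frac14\sum_\epsilon f_\epsilon+\frac1{4\sqrt2}\Big|\sum_\epsilon f_\epsilon\,\epsilon\Big|.$$
It lies between the average and the maximum, and responds equally to slopes in all directions. With either rule, the error is $O(h^2+t^{-2})$.

**Rough images.** Images with edges or fine texture violate (4). Suppose that a pixel records a local average instead of a point value:
$$X_c(y)=h^{-2}\int r_c(z)\,\tau\Big(\frac{z-y}h\Big)dz,\qquad\tau(v)=(1-|v_1|)_+(1-|v_2|)_+.\tag{6}$$

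**Corollary 2.** *Suppose that the input is (6), and that layers read it only through the identity on $\Lambda_h$. Then (5) holds for all measurable images with $|r_c|\le F_0$, with $\lambda$ determined by the filters alone.*

**Remark.** A nonzero filter with supremum $F_l$ has $G_l\ge F_l/\rho_l$, so $h_l/\lambda\ge2/(p+1)$. The bound is therefore small relative to $M$ only when filters span many pixels. It does not certify a small error for $3\times3$ filters.

## 4. Worst-Case Examples

This paper contains no numerical experiments. We test Theorem 3 against explicit networks instead.

### 4.1. Matching Lower Bounds

Consider the architecture of [10] with one channel per orientation. It has an input layer, $m$ blocks of convolution and pooling, a middle layer, $m$ blocks of upsampling and two convolutions, and an output layer. Thus $N=3m+3$, $n_1=n_N=1$, and $n_l=t$ otherwise. Set $h=2/(p+1)$, so that the radii $\rho_l=h_l/h$ stay fixed as $p$ grows.

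Let $\mathcal E_B(h,t,\theta)$ be the supremum of $\mathrm{err}(\theta)$ over all filters, biases and images satisfying (4) with $M\le B$ and $\lambda\ge1/B$.

**Theorem 4.** *There are $B,c,C>0$, depending only on $m$, with the following property. For every pooling rule, either upsampling rule, and every $\theta\notin\frac\pi2\mathbb Z$, there is $h_0>0$ such that for all $h\le h_0$ and $t\ge2$,*
$$c\Big(\omega(\theta)h+h^2+\frac{d(\theta)}t\Big)\le\mathcal E_B(h,t,\theta)\le C\Big(\omega(\theta)h+h^2+\frac{d(\theta)}t\Big).$$
*Moreover, for all small $h$ and all $t\ge2$,*
$$\sup_\theta\mathcal E_B(h,t,\theta)\asymp h\max_\theta\omega(\theta)+h^2+t^{-2}.$$

At a group angle that does not preserve the grid, the error is therefore $\Theta(h^2)$ if $A_\theta K=K$, and $\Theta(h)$ otherwise. In particular, the order $h$ in (1) cannot be improved for max pooling or stride. The examples use smooth images and smooth filters, so stronger smoothness assumptions on either would not help.

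### 4.2. The Role of the Activation

**Proposition 1.** *In the setting of Section 4.1, use average pooling. Replace ReLU by a smooth function, such as softplus, whose derivatives of each order $\ge1$ are bounded. Suppose that the biases, and the derivatives of each order $\ge0$ of $r_c$ and of $n_lh^{-2}\phi$, are bounded independently of $h$ and $t$. Then $\sup_\theta\mathrm{err}(\theta)=O(h^4+t^{-k})$ for every $k$.*

The individual layers still have second-order discretization errors. Their leading terms are Laplacians, which commute with rotations.

## 5. Conclusion

The equivariance error of a ReLU U-Net has three sources: anisotropic pooling, the pixel grid, and the finite set of orientations. Their exact orders are $\omega(\theta)h$, $h^2$ and $d(\theta)/t$, and a change of pooling rule removes the first. We have not optimized the dependence on depth, nor tested the effect of disc pooling on denoising quality.

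---

# Supplementary Material

## A. Proofs of Theorems 1 and 2

Put $G=M/\lambda$, $H=M/\lambda^2$, $Q=[-a/2,a/2]^2$ and $\eta=(p+1)^2FMa^2/\lambda^2$. In this section all implied constants are absolute.

**Lemma 1.** *For $T$ as in Theorem 2 and $P$ as in Theorem 1,*
$$\langle\psi,Tf\rangle_a=a^{-2}\!\int\psi f+O(\eta),\qquad\langle\psi,Pf\rangle_a=a^{-2}\!\int\psi\Big(f+\frac a2q(\nabla f)\Big)+O(\eta).$$

*Proof.* **Local affine approximation.** For $z\in\Lambda_a$, let $\xi_z$ be a subgradient at $0$ of the convex function $v\mapsto f(z+v)+H|v|^2/2$. Then $|\xi_z|\le G$, and
$$\gamma_z(v)=f(z+v)-f(z)-\langle\xi_z,v\rangle+H|v|^2/2$$
is convex and nonnegative. Define
$$E_z=\sum_\epsilon\gamma_z(a\epsilon)+Ha^2=\sum_\epsilon\big(f(z+a\epsilon)-f(z)\big)+5Ha^2.$$
By convexity, $0\le\gamma_z\le E_z-Ha^2$ on $[-a,a]^2$. Hence the partial derivatives of $\gamma_z$ on $Q$ are at most $2(E_z-Ha^2)/a$ in modulus. For $v\in Q$ this gives
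$$|f(z+v)-f(z)-\langle\xi_z,v\rangle|\le E_z,\qquad|\nabla f(z+v)-\xi_z|\le3E_z/a\ \text{ a.e.}\tag{7}$$

**Summing the defects.** The cells $z+Q$ on which $\psi$ is not identically zero lie in a block of $(p+2)\times(p+2)$ cells. All sums over $z$ below run over this block, except in the upsampling step.

The quantity $E_z-5Ha^2$ is the sum of two diagonal second differences of $f$. Along each diagonal of the block, these telescope to two first differences, each at most $\sqrt2aG$ in modulus. There are fewer than $4(p+2)$ diagonals in total, so
$$\sum_zE_z\le12(p+2)aG+5(p+2)^2a^2H.$$
Since $\psi$ vanishes outside its disc, $\|\psi\|_\infty\le\min\{F,(p+1)aF/(2\lambda)\}$. Use the second bound on the first term and the first bound on the second term. This yields
$$\|\psi\|_\infty\sum_zE_z=O(\eta).\tag{8}$$

**Identity.** Write $f(z+v)=f(z)+\langle\xi_z,v\rangle+e(v)$. Then
$$\begin{aligned}(\psi f)(z+v)-(\psi f)(z)={}&\psi(z+v)e(v)+\big(\psi(z+v)-\psi(z)\big)\langle\xi_z,v\rangle\\&+\psi(z)\langle\xi_z,v\rangle+f(z)\big(\psi(z+v)-\psi(z)\big).\end{aligned}$$
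Average over $v\in Q$. Linear functions of $v$ have mean zero. By (7) and Taylor's theorem for $\psi$, the average is at most $\|\psi\|_\infty E_z+FMa^2/\lambda^2$ in modulus. Summing over $z$ and using (8) proves the claim for the identity.

**Pooling.** The four points $z+a\epsilon/4$ lie in $z+Q$. By (7),
$$\big|Pf(z)-f(z)-\tfrac a2q(\xi_z)\big|\le E_z.$$
The function $q$ is $1$-Lipschitz with $q(0)=0$, so (7) also gives
$$\Big|\psi(z)q(\xi_z)-a^{-2}\!\int_{z+Q}\psi\,q(\nabla f)\Big|\le\frac{FMa}{\lambda^2}+\frac{3\|\psi\|_\infty E_z}a.$$
Multiply the first inequality by $|\psi(z)|$ and the second by $a/2$, and sum over $z$. By (8) the total is $O(\eta)$. Adding the identity case proves the claim for $P$.

**Upsampling.** Exchanging the order of summation gives
$$\langle\psi,Tf\rangle_a=\sum_{z\in\Lambda_{2a}}f(z)\sum_{v\in\{\pm1/2,\pm3/2\}^2}\kappa(v_1)\kappa(v_2)\,\psi(z+av).$$
The pair $(\kappa(\pm\frac12),\kappa(\pm\frac32))$ is $(1,0)$ for nearest neighbour and $(\frac34,\frac14)$ for bilinear upsampling. The weights are symmetric and sum to $4$, so the inner sum is $4\psi(z)+O(Fa^2/\lambda^2)$. Both the inner sum and $\psi(z)$ vanish for all but $O((p+1)^2)$ points $z$. Hence
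$$\langle\psi,Tf\rangle_a=4\langle\psi,f\rangle_{2a}+O(\eta).$$
Since $\psi$ is also an $F$-filter at mesh $2a$, the identity case finishes the proof. ∎

*Proof of Theorems 1 and 2.* Apply Lemma 1 to $(\psi,f)$ and to $(\pi_\theta\psi,\pi_\theta f)$. The integral $\int\psi f$ is the same for both pairs, which proves Theorem 2. For Theorem 1, the remaining difference is
$$\frac1{2a}\Big|\int\psi\,\big(q(A_\theta\nabla f)-q(\nabla f)\big)\Big|\le\frac{\omega(\theta)G}{2a}\int|\psi|\le(p+1)^2FM\,\omega(\theta)\frac a{2\lambda}.\qquad∎$$

## B. Proof of Theorem 3

Fix an output channel. For real $\gamma$, define the output with all orientations shifted by $\gamma$:
$$U^\gamma[r](x)=\frac1t\sum_{\alpha\in S}u^N_c(x,\alpha+\gamma).$$
Then $U^0=\mathrm{UNet}$, and $U^\gamma$ has period $2\pi/t$ in $\gamma$. We have
$$\mathrm{err}(\theta)\le\big\|U^\theta[\pi_\theta r]-\pi_\theta U^0[r]\big\|_\infty+\big\|U^0[\pi_\theta r]-U^\theta[\pi_\theta r]\big\|_\infty.\tag{9}$$
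The first term measures the effect of the grid. The second compares two sets of orientations on a single pixel array.

### B.1. The grid term

Every $T_i$ is nonexpansive in the supremum norm and maps $0$ to $0$. By induction on (2), $|u^l_c|\le M_l$. Derivatives in $x$ fall on the filters, so $|\nabla_xu^l_c|\le M_l/\lambda$ and $\|\nabla_x^2u^l_c\|\le M_l/\lambda^2$. Hence every $g^l_c(\cdot,\alpha)$ is $M_l$-regular, including for $l=0$.

Let $\tilde u$ and $\tilde g$ be the features of the input $\pi_\theta r$. Put $e_0=0$ and
$$e_l=\sup_{c,x,\alpha}\big|\tilde u^l_c(A_\theta x,\alpha+\theta)-u^l_c(x,\alpha)\big|.$$
Fix one term $i$ of (2), and write $k=k_i$. Define
$$\psi(y)=\phi_i(A_\alpha^{-1}(x-y)),\qquad f=g^k_{c_i}(\cdot,\alpha+\beta_i),\qquad\tilde f=\tilde g^k_{c_i}(\cdot,\alpha+\theta+\beta_i).$$
This term contributes $\langle\psi,T_if\rangle_{h_l}$ to $u^l_c(x,\alpha)$. It contributes $\langle\pi_\theta\psi,T_i\tilde f\rangle_{h_l}$ to $\tilde u^l_c(A_\theta x,\alpha+\theta)$.

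Since $\sigma$ is $1$-Lipschitz, $\|\tilde f-\pi_\theta f\|_\infty\le e_k$. By Theorems 1 and 2, the two contributions differ by at most
$$(p+1)^2F_l\Big[e_k+M_k\Big(\omega(\theta)\frac{s_i}\lambda+C\frac{h_l^2}{\lambda^2}\Big)\Big],$$
where $s_i=h_k$ if $T_i$ is a pooling and $s_i=0$ otherwise.

Let $\Sigma_l$ be the largest sum of the numbers $s_i$ along a path ending at layer $l$. Summing over $i$ and using $n_l(p+1)^2F_lM_k\le M_l$, induction gives
$$e_l\le M_l\Big(\omega(\theta)\frac{\Sigma_l}\lambda+Cl\,4^m\frac{h^2}{\lambda^2}\Big).$$
We have $\Sigma_N\le(2^m-1)h$, and the first term of (9) is at most $e_N$. This gives the first two terms of (5).

### B.2. The angular term

For a $2\pi$-periodic Lipschitz function $g$, put
$$D_\delta g(\alpha)=g(\alpha+\delta)-2g(\alpha)+g(\alpha-\delta),\qquad V(g)=\sup_{\delta>0}\delta^{-2}\int_0^{2\pi}|D_\delta g|.$$
The functional $V$ is subadditive, absolutely homogeneous and invariant under shifts.

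**Lemma 2.**

*(a) If $g=\max_{w\in W'}\sum_{j=1}^kw_jg_j$ with $W'\subset[0,1]^k$ compact, then $V(g)\le\sum_jV(g_j)$.*

*(b) If $\varphi$ is $C^2$ and $2\pi$-periodic, then*
$$V(\varphi g)\le\|\varphi\|_\infty V(g)+2\pi\big(\|\varphi''\|_\infty\|g\|_\infty+2\|\varphi'\|_\infty\mathrm{Lip}(g)\big).$$

*(c) If $g$ has period $2\pi/t$, then $\mathrm{Lip}(g)\le V(g)/(2t)$.*

*Proof.* (a) Take $w$ attaining the maximum at $\alpha$. Then $D_\delta g(\alpha)\ge\sum_jw_jD_\delta g_j(\alpha)$, so the negative parts satisfy $(D_\delta g)_-\le\sum_j(D_\delta g_j)_-$. A second difference of a periodic function has mean zero. Its $L^1$ norm is therefore twice the integral of its negative part, and (a) follows.

(b) Write $\Delta_\pm g(\alpha)=g(\alpha\pm\delta)-g(\alpha)$, and integrate the identity
$$D_\delta(\varphi g)=\varphi D_\delta g+gD_\delta\varphi+\Delta_+\varphi\,\Delta_+g+\Delta_-\varphi\,\Delta_-g$$
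in absolute value.

(c) Mollification preserves the period and does not increase $V$, so we may assume that $g$ is smooth. Letting $\delta\to0$ shows that the integral of $|g''|$ over one period is at most $V(g)/t$. The derivative $g'$ has a zero. Integrate $|g''|$ from this zero to any point of the following period, and then on to the end of that period. This gives $2|g'|\le V(g)/t$. ∎

Put $\ell_l=\rho_l/\lambda$ and $L_l=\ell_1+\dots+\ell_l$. Let $\mu_l\le m$ be the largest number of poolings on a path ending at layer $l$. We claim that, for any input array bounded by $F_0$ and any $x$ and $c$,
$$\mathrm{Lip}\big(u^l_c(x,\cdot)\big)\le M_lL_l,\qquad V\big(u^l_c(x,\cdot)\big)\le2\pi4^{\mu_l}M_l(L_l+L_l^2).\tag{10}$$

The input does not depend on $\alpha$, which starts the induction. Neither ReLU nor any $T_i$ increases the bound on the Lipschitz constant. By Lemma 2(a), ReLU does not increase $V$, and pooling increases its bound by a factor of at most $4$. Upsampling takes convex combinations, so it does not increase that bound.

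For fixed $x$, only the points $y$ with $|x-y|<\rho_l$ contribute to (2). There are at most $(p+1)^2$ of them, and they do not depend on $\alpha$. For each, $\varphi(\alpha)=\phi_i(A_\alpha^{-1}(x-y))$ satisfies
$$|\varphi|\le F_l,\qquad|\varphi'|\le F_l\ell_l,\qquad|\varphi''|\le F_l(\ell_l+\ell_l^2).$$
The product rule gives the first bound in (10). Lemma 2(b) gives
$$V\big(u^l_c(x,\cdot)\big)\le2\pi M_l\big[4^{\mu_l}(L_{l-1}+L_{l-1}^2)+\ell_l+\ell_l^2+2\ell_lL_{l-1}\big],$$
which implies the second.

The function $\gamma\mapsto U^\gamma[\pi_\theta r](x)$ is an average of shifts of $\tilde u^N_c(x,\cdot)$, so its $V$ is at most $2\pi4^mM(L+L^2)$. It has period $2\pi/t$. By Lemma 2(c), the second term of (9) is at most $\pi4^mM(L+L^2)\,d(\theta)/t$. This proves Theorem 3. ∎

## C. Proof of Corollary 2

Smoothness of $r$ was used only in Section B.1, for terms with $k_i=0$. For such a term, (6) gives $\langle\psi,X_c\rangle_h=h^{-2}\int r_c\,I_h\psi$, where $I_h\psi$ is the bilinear interpolant of $\psi$ on $\Lambda_h$.

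Taylor's theorem gives $|I_h\psi-\psi|\le F_lh^2/\lambda^2$, and this difference vanishes outside a square of side $(p+3)h$. Hence
$$\Big|\langle\psi,X_c\rangle_h-h^{-2}\!\int r_c\psi\Big|\le4(p+1)^2F_lF_0\,h^2/\lambda^2.$$
The integral is unchanged when $r_c$ and $\psi$ are both rotated. This estimate replaces Theorem 2 for these terms, and the rest of the proof is the same. ∎

## D. Proof of Theorem 4

The upper bounds follow from Theorem 3. For the lower bounds, let $h$ be small. Implied constants depend only on $m$.

### D.1. Common construction

Fix a radial $C^\infty$ function $\chi\ge0$, supported in the open unit disc, with $\int\chi=1$ and $\chi(0)>0$. Unless stated otherwise, every filter of layer $l$ is $h^2\chi(x/\rho_l)/n_l$ and every bias is zero.

The output at the origin depends only on points with $|x|\le D:=3N2^m$. All estimates below refer to the points on which it depends. For a unit vector $\nu$, let
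$$r_\nu(x)=\zeta(|x|)\langle\nu,x\rangle,$$
where $\zeta$ is a fixed smooth cutoff equal to $1$ on $[0,D]$. Then $\pi_\theta r_\nu=r_{A_\theta\nu}$, and $r_\nu$ may be treated as linear. Since $(p+1)^2h^2=4$, all the examples below have $M\le B$ and $\lambda\ge1/B$ for some $B=B(m)$.

By Poisson summation, the Riemann sum of a fixed $C_c^\infty$ function over a square grid of mesh $O(h)$ equals its integral up to $O(h^3)$. This holds uniformly over shifts and rotations of the grid. It yields the following fact.

$(*)$ *Suppose that a layer with the default filters receives $f+O(h^3)$ at all orientations, where $f$ is affine with bounded coefficients and gradient $v$. Its pre-activation is then $f+b+O(h^3)$, where $b$ is its bias. If the input is first pooled from mesh $s$, the constant $s\,q(v)$ is added.*

Indeed, $Pf=f+s\,q(v)$ exactly, bilinear upsampling reproduces $f$, and $\chi$ has zero first moments. Nearest neighbour upsampling onto $\Lambda_a$ gives $f-a\langle v,\epsilon\rangle/2$ on the coset $\Lambda_{2a}+a\epsilon/2$. Each coset carries a quarter of the mass of the filter up to $O(h^3)$, so these four shifts cancel.

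### D.2. The pooling term

Set $b^1=D+2$. Every relevant pre-activation is positive, so $(*)$ gives
$$\mathrm{UNet}[r_\nu](0)=D+2+(2^m-1)h\,q(\nu)+O(h^3).$$
Choose $\nu$ attaining the maximum in the definition of $\omega(\theta)$. For all $\theta$, we obtain
$$\mathcal E_B\ge\omega(\theta)h-O(h^3).\tag{11}$$

### D.3. The angular term

Let $j=\lfloor t/2\rfloor$ and $\vartheta=\pi j/t\in[\pi/3,\pi/2]$. Give the first layer the filter $h^2\partial_1\chi$ and the bias $-\cos\vartheta$, and take $\nu=A_\vartheta e_1$. Integration by parts gives
$$u^1(x,\alpha)=\cos(\alpha-\vartheta)-\cos\vartheta+O(h^3).$$
For the rotated image, $\alpha$ is replaced by $\alpha-\theta$.

The second layer averages over $S$, and the later layers preserve nonnegative constants up to $O(h^3)$. The two outputs at the origin are therefore $J(0)+O(h^3)$ and $J(-\theta)+O(h^3)$, where
$$J(\gamma)=\frac1t\sum_{k=0}^{t-1}\Big(\cos\Big(\frac{2\pi k}t+\gamma-\vartheta\Big)-\cos\vartheta\Big)_+.$$

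For $0<\gamma<2\pi/t$, exactly the terms with $k<j$ are positive. Summing these cosines gives
$$J(\gamma)-J(0)=\frac{2\sin\vartheta}{t\sin(\pi/t)}\,\sin\frac\gamma2\,\sin\Big(\frac\pi t-\frac\gamma2\Big).$$
This expression is symmetric about $\gamma=\pi/t$, and $J$ has period $2\pi/t$. Hence $J(-\theta)=J(d)$ with $d=d(\theta)$.

Now $\sin(d/2)\ge d/\pi$, $\ \sin(\pi/t-d/2)\ge\frac12\sin(\pi/t)$ and $\sin\vartheta\ge\sqrt3/2$. For all $\theta$ and $t\ge2$, it follows that
$$\mathcal E_B\ge\frac{d(\theta)}{4t}-O(h^3).\tag{12}$$

### D.4. The grid term

Suppose that $\theta\notin\frac\pi2\mathbb Z$ and $\omega(\theta)=0$. Use the network of Section D.2 with the additional bias
$$b^{N-1}=-(D+2)-(2^m-1)h\,q(e_1).$$
If $m\ge1$, then $q(A_\theta e_1)=q(e_1)$. So for both $\nu=e_1$ and $\nu=A_\theta e_1$, we have $u^{N-1}(x,\alpha)=\langle\nu,x\rangle+O(h^3)$. The output at the origin is $Z_h(\nu)+O(h^3)$, where
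$$Z_h(\nu)=h^2\sum_{y\in\Lambda_h}\chi(y)\langle\nu,y\rangle_+.$$

Let $\widehat g$ be the Fourier transform of $g(y)=\chi(y)(y_1)_+$. Integrating by parts twice in $y_1$ over $(0,\infty)$, and four times in $y_2$, gives
$$|\widehat g(\xi)|\lesssim(1+|\xi_1|)^{-2}(1+|\xi_2|)^{-4}.$$
A third integration in $y_1$ shows that $\xi_1^2\,\widehat g(\xi_1,0)\to-\chi_0$ as $|\xi_1|\to\infty$, where $\chi_0=\int\chi(0,y_2)\,dy_2>0$.

Since $\chi$ is radial, Poisson summation gives the absolutely convergent series
$$Z_h(\nu)=\sum_{k\in\mathbb Z^2}(-1)^{k_1+k_2}\,\widehat g\Big(\frac{2\pi}h\langle\nu,k\rangle,\frac{2\pi}h\langle\nu^\perp,k\rangle\Big).$$
For $k\ne0$, the $k$-th term divided by $h^2$ is
$$O\big(|k|^{-2}(1+|\langle\nu^\perp,k\rangle|/h)^{-2}\big).$$
For $h\le1$ this is dominated by a constant multiple of $(1+|\langle\nu,k\rangle|)^{-2}(1+|\langle\nu^\perp,k\rangle|)^{-2}$, which is summable. It tends to zero unless $k$ is parallel to $\nu$. By dominated convergence,
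$$\lim_{h\to0}\frac{Z_h(\nu)-\widehat g(0)}{h^2}=\chi_0\,\Gamma(\nu),\qquad\Gamma(\nu)=-\frac1{4\pi^2}\sum_{0\ne k\in\mathbb Z^2\cap\mathbb R\nu}\frac{(-1)^{k_1+k_2}}{|k|^2}.$$

If $\mathbb R\nu$ contains no nonzero lattice point, then $\Gamma(\nu)=0$. Otherwise, let $k$ be a primitive lattice vector on this line. Then $\Gamma(\nu)=1/(24|k|^2)$ if $k_1+k_2$ is odd, and $\Gamma(\nu)<0$ if it is even.

Thus $\Gamma(e_1)=1/24$. Off the axes, an odd sum $k_1+k_2$ forces $|k|^2\ge5$, so $\Gamma(A_\theta e_1)\le1/120$. The two values differ by at least $1/30$. For all $h$ below a threshold that does not depend on $t$, we conclude that
$$\mathcal E_B\ge\chi_0h^2/60.\tag{13}$$

### D.5. Combining the examples

Fix $\theta\notin\frac\pi2\mathbb Z$. If $\omega(\theta)>0$, then (11) gives $\mathcal E_B\ge h^2$ for small $h$. If $\omega(\theta)=0$, then (13) applies. In both cases $\mathcal E_B\gtrsim h^2$ for small $h$, and this absorbs the $O(h^3)$ terms in (11) and (12). Adding the three estimates proves the first assertion.

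For the second assertion, use the $h^2$ bound at $\theta=\pi/4$, (11) at an angle maximizing $\omega$, and (12) at $\theta=\pi/t$. ∎

## E. Proof of Proposition 1

All the operators $T_i$ are now linear averages. By induction on (2), the derivatives of each order of every feature with respect to $(x,\alpha)$ are bounded independently of $h$ and $t$.

**Grid term.** Take $\psi$ and $f$ as in Section B.1, and put $a=h_l$. Apply Poisson summation, separately on each of the four cosets if $T_i$ is an upsampling. This gives
$$\langle\psi,T_if\rangle_a=a^{-2}\!\int\psi(y)\,\mathbb Ef(y+av)\,dy+O(h^4/n_l).$$
Here $v$ is a bounded random vector whose law depends only on $T_i$ and is invariant under the symmetries of the square.

The odd moments of $v$ vanish, and its covariance is a multiple of the identity. Hence $\mathbb Ef(y+av)=f(y)+c_ia^2\Delta f(y)+O(h^4)$ for a constant $c_i$. The integral $\int\psi\,(f+c_ia^2\Delta f)$ is unchanged when $\psi$ and $f$ are both rotated. The activation is Lipschitz, so the induction of Section B.1 gives $e_N=O(h^4)$.

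**Angular term.** The function $\gamma\mapsto U^\gamma[\pi_\theta r](x)$ has period $2\pi/t$ and a bounded $k$-th derivative. Each of its derivatives has a zero in every period. Integrating $k$ times shows that its oscillation is $O(t^{-k})$. The claim now follows from (9). ∎
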